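# A Short Proof of the Spectral Law for Column-Structured Heavy-Tailed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Wardak–Gong formula for the limiting eigenvalue density of $J\operatorname{diag}(\chi_j)$. The off-diagonal entries of $J$ are independent and share a power-law-tailed density of infinite variance. The factors $\chi_j$ are independent of $J$ and have a nonzero limiting distribution. After the factors are moved to the diagonal, the proof needs one Schur complement, Hadamard's inequality and a one-variable density bound. The same calculation gives the resolvent weights behind the multifractality criterion of Wardak and Gong. For symmetric stable entries and sufficiently many near-zero factors, we also prove multifractality of typical right eigenvectors.

*Introduction.—* The stability of a random neural network is read from its Jacobian, which is the connectivity matrix with each column scaled by the gain of one neuron [1]. For heavy-tailed connectivity, Wardak and Gong [2] obtained the spectral density of this matrix and a criterion for multifractal modes. Their cavity calculation takes the limiting tree from Bordenave, Caputo and Chafaï [3]. It also exchanges the large-size limit with the removal of a regularization, without proof.

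The closest rigorous result is that of Ref. [3], for equal column factors (see also Ref. [4]). Its proof constructs an operator on the Poisson weighted infinite tree, establishes self-adjointness and local convergence, and then bounds the extreme and intermediate singular values. Later work on elliptic and self-normalized heavy-tailed matrices follows the same route [5,6]. A recent second-moment method avoids singular values, but requires finite variance [7].

Here we work with finite matrices throughout. Three observations shorten the argument.

1. Dividing out the column factors leaves an unstructured matrix plus a diagonal. Its law is invariant under transposition, so the cavity equation has a single unknown.
2. Hadamard's inequality bounds the entire regularization error by distances from columns to subspaces.
3. One large entry of a column suffices to bound such a distance from below.

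The Hermitization is Girko's [8]. The direct Schur complement treatment of heavy tails comes from Ref. [9], and the concentration of resolvent diagonals from Ref. [10]. Splitting off the last columns and using inverse Gram matrices follows Tao and Vu [11]. The scalar equation for equal factors, and the use of the large diagonal entries of a projection, are in Ref. [3].

*Matrix model.—* Let $0<\alpha<2$ and $\beta=\alpha/2$; the model of Ref. [2] has $1<\alpha<2$. Put $J_{ii}=0$ and $J_{ij}=N^{-1/\alpha}X_{ij}$ for $i\ne j$. The $X_{ij}$ are independent copies of a real variable $X$ with density

$$p_X(x)\sim \frac{C_\alpha}{2|x|^{1+\alpha}}\quad(|x|\to\infty),\qquad C_\alpha=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi}.\tag{1}$$

Let $A=JD$ with $D=\operatorname{diag}(\chi_1,\dots,\chi_N)$. The $\chi_j$ are deterministic and may depend on $N$. We assume that the empirical law of the $|\chi_j|$ converges weakly to the law of a finite variable $\chi\ge0$ with $\mathbb P(\chi>0)>0$. Random factors independent of $J$ are covered by conditioning. The moment condition $\mathbb E\chi^\alpha<\infty$ of Ref. [2] is not needed.

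Let $S,S'$ be positive stable variables, independent of each other and of $\chi$, with

$$\mathbb Ee^{-sS}=\mathbb Ee^{-sS'}=e^{-\kappa s^\beta},\qquad \kappa=\Gamma(1-\beta)C_\alpha/\alpha .$$

This is the law written $L(\alpha/2,1,0,C_\alpha/4C_{\alpha/2})$ in Ref. [2].

*Spectral density and local resolvent.—* For $t>0$ and $z\neq0$ define

$$R=\begin{pmatrix}t&A-z\\-(A-z)^*&tD^*D\end{pmatrix}^{-1}.\tag{2}$$

Let $R_{[j]}$ be its $2\times2$ block on the indices $j$ and $j'=j+N$.

**Theorem 1.** *In the model above, for each $z\ne0$ there is a unique $y_*>0$ with*

$$1=\mathbb E\left(\frac{\chi^2S}{|z|^2+y_*^2\chi^2SS'}\right)^{\alpha/2}.\tag{3}$$

*(a) The empirical eigenvalue distribution of $A$ converges weakly, in probability, to the probability measure $\mu=\mathbb P(\chi=0)\delta_0+\rho(z)\,d^2z$, where*

$$\rho(z)=\frac{y_*^2-2|z|^2y_*\partial_{|z|^2}y_*}{\pi}\;\mathbb E\,\frac{\chi^2SS'}{(|z|^2+y_*^2\chi^2SS')^2}.\tag{4}$$

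*(b) Let $j$ be a uniformly random site. As $N\to\infty$ and then $t\to0$, the block $R_{[j]}$ converges in law to*

$$\frac1{|z|^2+y_*^2\chi^2SS'}\begin{pmatrix}y_*\chi^2S&z\\-\bar z&y_*S'\end{pmatrix}.\tag{5}$$

Part (a) is Eqs. (4) and (5) of Ref. [2]. Part (b) is Eq. (25) of its supplement, up to constant phases and one correction: Ref. [2] regularizes with $t$ in place of $tD^*D$. With that choice and $D=gI$, the two diagonal entries have the same law by transposition, so Eq. (5) would fail for $|g|\ne1$. At a simple nonzero eigenvalue of a finite matrix, both choices give the squared left and right eigenvector components as $t\to0$, up to normalization.

*Multifractal modes.—* For weights $w_1,\dots,w_N\ge0$ and $q>0$, $q\ne1$, put

$$\mathrm{IPR}_q=\frac{\sum_jw_j^q}{(\sum_jw_j)^q}.$$

The dimension $D_q$ exists if $\mathrm{IPR}_q=N^{(1-q)D_q+o(1)}$ in probability. Let $a$ and $b$ be the upper and lower diagonal entries of Eq. (5), the left and right weights. As in Ref. [2], we first evaluate the IPR on $N$ independent samples of these weights.

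**Corollary.** *For $N$ independent samples of $w=a$ or $w=b$, one has $\mathrm{IPR}_q\sim N^{1-q}\,\mathbb Ew^q/(\mathbb Ew)^q$ whenever these moments are finite. They are always finite for $a$, so $D_q=1$ on the left. Suppose that*

$$\mathbb P(\chi^2S<\epsilon)\ne O(\epsilon^{1-\alpha/2})\qquad(\epsilon\to0).\tag{6}$$

*Then $\mathbb Eb=\infty$. Whenever $D_q$ exists for the samples of $b$, it vanishes for $q>1$ and is at least $(1-2q/\alpha)_+/(1-q)$ for $q<1$. If also $\mathbb P(\chi^2S<\epsilon)=\epsilon^{\nu+o(1)}$, then $D_q$ exists and equals $(1-q/\gamma)_+/(1-q)$, where $\gamma=\nu+\alpha/2$.*

In the network, $\chi=g|\phi'(h)|$ with $h$ an $\alpha$-stable field. If $\phi'(x)=O(|x|^{-p})$, the probability in Eq. (6) is at least $c\epsilon^{\alpha/2p}$. Thus Eq. (6) holds when $\alpha(1+1/p)<2$, as found in Ref. [2]. For $\phi=\tanh$ we have $\nu=0$.

Identifying these samples with actual eigenvectors is a further heuristic step in Ref. [2]. A separate argument confirms its prediction in the following case.

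**Theorem 2.** *Assume in addition that $X$ is symmetric $\alpha$-stable, and that for every fixed $p$ at least $N^{1-o(1)}$ sites have $|\chi_j|\le N^{-p}$. Choose an eigenvalue uniformly among those with $1/N\le|\lambda|\le N$, and let $\psi$ be its right eigenvector. Then the weights $|\psi_j|^2$ have*

$$D_q=\frac{(1-2q/\alpha)_+}{1-q}.\tag{7}$$

The condition on the factors holds for $\chi_j=g\tanh'(h_j)$ when the $h_j$ are i.i.d. symmetric $\alpha$-stable and independent of $J$. Indeed, a fraction of order $(\log N)^{-\alpha}$ of them lies below $N^{-p}$.

*Discussion.—* For $1<\alpha<2$, the whole proof of Theorem 1 is in Secs. I and II below. It uses no result from random matrix theory as an input. For equal factors, Ref. [3] assumes a bounded density and obtains almost sure convergence; we assume Eq. (1) and obtain convergence in probability.

Like Ref. [2], we take $D$ independent of $J$, and do not derive this independence from the network dynamics. For actual eigenvectors we claim only Theorem 2, which concerns typical right eigenvectors.

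---

# Supplemental Material

Section I sets up the reduction and solves the scalar equation. Section II proves Theorem 1 for $1<\alpha<2$. Section III proves the Corollary and Theorem 2. Section IV supplies the one extra step needed for $\alpha\le1$.

We write $\langle x_j\rangle_j=N^{-1}\sum_jx_j$ and $r=|z|^2$. Positive constants $c,C$ do not depend on $N$. "With high probability" means with probability tending to one.

## I. ELEMENTS OF THE PROOF

### A. Standard facts

By Eq. (1), for all $x>0$ and any row or column $u$ of $J$,

$$N\,\mathbb P(|J_{12}|>x)\le Cx^{-\alpha},\quad N\,\mathbb E[J_{12}^2;|J_{12}|\le x]\le Cx^{2-\alpha},\quad \mathbb P(\|u\|>x)\le Cx^{-\alpha}.\tag{S1}$$

The third bound follows from the first two. We also use three textbook facts.

* **Stable laws** [12]. Equation (1) implies $1-\mathbb Ee^{-sX^2}\sim\kappa s^\beta$ as $s\to0$. The variable $S$ has all negative moments, and $\mathbb P(S>x)\asymp x^{-\beta}$ for $x\ge1$.
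* **Efron–Stein inequality** [13]. The variance of a function of independent variables is at most half the sum of its mean squared changes when one variable is resampled.
* **Riesz representation** [14]. For $0<p\le\infty$, the logarithm of the $\ell^p$ norm of a nonzero vector of polynomials is subharmonic. A subharmonic $h$ on $\mathbb C$ with $h=n\log|z|+O(1)$ at infinity is a constant plus $\int\log|z-\lambda|\,d\sigma(\lambda)$, where $\sigma=\nabla^2h/2\pi$ is a positive measure of mass $n$.

### B. Moving the column structure to the diagonal

For $z\ne0$, $\det(A-z)$ is a polynomial in $J$ that is nonzero at $J=0$, so it is almost surely nonzero. At fixed $N$, the eigenvalues and $R$ are continuous in $D$. In proving Theorem 1 we may therefore replace any zero $\chi_j$ by a sufficiently small nonzero number. Put

$$K=(A-z)D^{-1}=J-zD^{-1},\qquad L_t(z)=\frac1N\log\det(K^*K+t^2).$$

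Let $\mu_N$ be the empirical eigenvalue distribution of $A$. Then $L_0(z)$ is a constant plus $2\int\log|z-\lambda|\,d\mu_N(\lambda)$. Hence, for $f\in C_c^\infty(\mathbb C)$,

$$\int f\,d\mu_N=\frac1{4\pi}\int L_0\,\nabla^2f\,d^2z.\tag{S2}$$

### C. The scalar equation

For $t\ge0$ and $y>0$ let

$$\Phi_t(y)=\mathbb E\left(\frac{\chi^2(t/y+S)}{r+\chi^2(t+yS)(t+yS')}\right)^\beta .$$

The integrand is at most $(y^2S')^{-\beta}$, so $\Phi$ is continuous in $(t,y)$. It decreases strictly in $y$ from $\infty$ to $0$; at $t=0$ this uses $\mathbb ES^\beta=\infty$. Thus $\Phi_t(y)=1$ has a unique root $y_t$, and $y_t\to y_0=y_*$ as $t\to0$. Consequently

$$F_t(r):=\mathbb E\,\frac r{r+\chi^2(t+y_tS)(t+y_tS')}\longrightarrow F_0(r).$$

In terms of $\tau=r/y_*^2$, Eq. (3) and the definition of $F_0$ read

$$r^\beta=\mathbb E\left(\frac{\tau\chi^2S}{\tau+\chi^2SS'}\right)^\beta,\qquad F_0=\mathbb E\,\frac\tau{\tau+\chi^2SS'}.$$

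The first expectation is $C^1$ in $\tau$, has positive derivative, and runs from $0$ to $\infty$. So $\tau(r)$ is a $C^1$ increasing bijection of $(0,\infty)$, and $F_0$ increases from $\mathbb P(\chi=0)$ to $1$. Since $\tau'=(y_*^2-2ry_*y_*')/y_*^4$, the chain rule gives $F_0'=\pi\rho$.

Therefore $\mu$ is a rotation-invariant probability measure with $\mu\{|\lambda|^2\le r\}=F_0(r)$. Its Cauchy transform $\int d\mu(\lambda)/(z-\lambda)$ is $F_0(r)/z$. By the Cauchy–Pompeiu formula and dominated convergence,

$$\int f\,d\mu=-\lim_{t\to0}\frac1\pi\int\frac{F_t(|z|^2)}z\,\partial_{\bar z}f\,d^2z.\tag{S3}$$

## II. THE SPECTRAL LAW

### A. One cavity step

Fix $t>0$ and $z\ne0$, and let

$$G=\begin{pmatrix}t&K\\-K^*&t\end{pmatrix}^{-1}=\begin{pmatrix}t(KK^*+t^2)^{-1}&-K(K^*K+t^2)^{-1}\\(K^*K+t^2)^{-1}K^*&t(K^*K+t^2)^{-1}\end{pmatrix}.$$

Then $\|G\|\le1/t$ and $R=\operatorname{diag}(1,D^{-1})\,G\operatorname{diag}(1,\bar D^{-1})$.

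Let $u$ and $v$ be row $j$ and column $j$ of $J$, without the diagonal entry. Let $\tilde G$, with blocks $\tilde G^{11},\dots,\tilde G^{22}$, be the analogue of $G$ with site $j$ deleted. These three objects are independent. Put

$$U=u^T\tilde G^{22}u,\qquad V=v^T\tilde G^{11}v,\qquad W=u^T\tilde G^{21}v .$$

The Schur complement formula gives

$$R_{[j]}=\frac1{\Delta_j}\begin{pmatrix}|\chi_j|^2(t+V)&z+\chi_jW\\-\overline{(z+\chi_jW)}&t+U\end{pmatrix},\qquad \Delta_j=|z+\chi_jW|^2+|\chi_j|^2(t+U)(t+V).\tag{S4}$$

All the estimates that follow are uniform in $j$.

*Self-averaging.* Changing one row or column of $J$ changes $G$ by a matrix of rank at most $2$ and norm at most $2/t$. The absolute changes of the diagonal entries of $G$ therefore sum to at most $4/t$.

Define $\bar y_N$ by $\bar y_N^\beta=\mathbb E\langle G_{kk}^\beta\rangle_k$. On $[0,1/t]$ the function $x^\beta$ is a uniform limit of Lipschitz functions. So Efron–Stein, applied to the columns, gives $\langle G_{kk}^\beta\rangle_k-\bar y_N^\beta\to0$ in probability. Transposing $K$ preserves its law and exchanges $G_{kk}$ with $G_{k'k'}$. Hence the same holds for $\langle G_{k'k'}^\beta\rangle_k$, with the same $\bar y_N$. Setting row and column $j$ of $J$ to zero transfers both statements to $\tilde G$.

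*The quadratic forms.* Condition on $\tilde G$ and let $T$ be one of its blocks. Remove from $u$ and $v$ the entries with modulus outside $[\epsilon,1/\epsilon]$. By Eq. (S1), $\|u\|$ and $\|v\|$ are tight, and the norms of the removed parts tend to zero in probability as $\epsilon\to0$, uniformly in $N$.

Each truncated entry has mean modulus at most $C_\epsilon/N$, while $\sum_{k,l}|T_{kl}|\le N^{3/2}/t$. So the truncated versions of $W$ and of the off-diagonal parts of $U,V$ have mean modulus $O(N^{-1/2})$. These three quantities therefore tend to zero in probability. For the diagonal parts,

$$\mathbb E\exp\Big(-s\sum_kT_{kk}u_k^2\Big)=\prod_k\mathbb E\exp\big(-sT_{kk}N^{-1/\beta}X^2\big)=\exp\big(-\kappa s^\beta\langle T_{kk}^\beta\rangle_k+o(1)\big),$$

and likewise, independently, for $v$.

*Closing the equation.* Take $j$ uniformly random, and pass to any subsequence on which $\bar y_N\to y$. We have shown that

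$$(|\chi_j|,V,U,W)\longrightarrow(\chi,yS,yS',0)\quad\text{in law}.$$

Since $R_{jj}=G_{jj}\le1/t$, Eq. (S4) yields

$$y^\beta=\mathbb E\left(\frac{\chi^2(t+yS)}{r+\chi^2(t+yS)(t+yS')}\right)^\beta>0 .$$

Thus $\Phi_t(y)=1$, so $y=y_t$ and the full sequence converges. Letting $t\to0$ in the limit of Eq. (S4) proves Theorem 1(b).

*The regularized potential.* We claim that, in probability,

$$\frac1{4\pi}\int L_t\,\nabla^2f\,d^2z\longrightarrow-\frac1\pi\int\frac{F_t(|z|^2)}z\,\partial_{\bar z}f\,d^2z .\tag{S5}$$

Differentiating the determinant gives $\partial_zL_t=-\langle R_{j'j}\rangle_j$. By Eq. (S4),

$$|zR_{j'j}|\le1+\frac{|W|}{2t}\le1+\frac{\|u\|\|v\|}{2t^2}.$$

For $\alpha>1$ the right side is uniformly integrable, by Eq. (S1) and independence. This is the only use of $\alpha>1$. It follows that $z\,\mathbb E\partial_zL_t\to F_t(r)$, boundedly in $z$. Integration by parts gives Eq. (S5) in expectation.

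For the fluctuations, note that $e^{NL_t/2}$ is the volume spanned by the columns of $\binom K{tI}$. Each of these columns is at distance at least $t$ from the span of the others. Replacing a column $v$ of $J$ by $v'$ thus changes $NL_t$ by at most $2\log(1+\|v-v'\|/t)$, for every $z$. By Efron–Stein, the left side of Eq. (S5) has variance $O(1/N)$. This proves the claim.

### B. Distance from a column to a subspace

**Lemma 1.** *Let $k_j$ be column $j$ of $K$, and let $d$ be its distance to a fixed subspace $H\subset\mathbb C^N$ of codimension at least $m\ge2$. There is an event $\mathcal E$ of probability at least $1-e^{-cm}$ such that*

$$\mathbb P\big(\mathcal E,\ d\le\epsilon\,(m/N)^{1/\alpha+1/2}\big)\le C\sqrt\epsilon\qquad\text{for all }\epsilon>0.$$

*The constants depend only on the law of $X$.*

*Proof.* Let $P$ be the orthogonal projection onto $(H+\mathbb Ce_j)^\perp$. Then $P_{jj}=0$ and $\operatorname{tr}P\ge m/2$. So the set $I=\{i:P_{ii}\ge m/4N\}$ omits $j$ and has at least $m/4$ elements.

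Fix $x_0$ such that $p_X(x)\asymp|x|^{-1-\alpha}$ for $|x|\ge x_0$. For $x\ge x_0$, let $\mathcal E_x$ be the event that $|X_{ij}|>x$ for some $i\in I$. It fails with probability at most $\exp(-cmx^{-\alpha})$.

On $\mathcal E_x$, condition on the first such index $i$ and on all entries other than $X_{ij}$. The conditional density of $X_{ij}$ is at most $C/x$, and

$$d\ge\frac{|(Pk_j)_i|}{\|Pe_i\|}=\sqrt{P_{ii}}\;\big|N^{-1/\alpha}X_{ij}+\text{const}\big| .$$

Hence $\mathbb P\big(\mathcal E_x,\ d\le\epsilon(m/N)^{1/\alpha+1/2}\big)\le C\epsilon m^{1/\alpha}/x$. Take $\mathcal E=\mathcal E_{x_0}$ and $x=\max(x_0,\sqrt\epsilon\,m^{1/\alpha})$. The last bound is then at most $C\sqrt\epsilon$, and so is $\mathbb P(\mathcal E\setminus\mathcal E_x)\le\exp(-c\epsilon^{-\alpha/2})$. ∎

### C. Removing the regularization

We first show that, for fixed $z\ne0$ and $\epsilon>0$,

$$\lim_{t\to0}\limsup_{N\to\infty}\mathbb P\big(L_t(z)-L_0(z)>\epsilon\big)=0.\tag{S6}$$

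Choose $\eta>0$ with $\mathbb P(\eta<\chi<1/\eta)>\eta$. Let $0<\delta<\eta$ and $n=N-\lceil\delta N\rceil$. For large $N$, relabel the sites so that $\eta<|\chi_j|<1/\eta$ for $j>n$. Let $K_0$ consist of the first $n$ columns of $K$.

For $j\le n$, let $d_j$ be the distance from $k_j$ to the span of the other columns of $K_0$. For $j>n$, let it be the distance to the span of $k_1,\dots,k_{j-1}$. Then

$$\det K^*K=\det K_0^*K_0\prod_{j>n}d_j^2,\qquad [(K_0^*K_0)^{-1}]_{jj}=d_j^{-2}\quad(j\le n).$$

Apply Hadamard's inequality first to the last $N-n$ columns of $\binom K{tI}$, and then to the matrix $1+t^2(K_0^*K_0)^{-1}$. This gives

$$0\le N(L_t-L_0)\le\sum_{j\le n}\log\Big(1+\frac{t^2}{d_j^2}\Big)+\sum_{j>n}\log\frac{\|k_j\|^2+t^2}{d_j^2}.\tag{S7}$$

Every term is nonnegative. Let $t\le1$ and fix $m_0\ge1$. Apply Lemma 1 to each $j\le N-m_0$, conditionally on the other columns. The events $\mathcal E$ all occur except with probability at most $Ne^{-c\delta N}+Ce^{-cm_0}$. The terms of Eq. (S7) fall into three groups.

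* For $j\le n$ the codimension is at least $\delta N$. Since $\log(1+x^2)\le Cx^{1/4}$, each term has expectation at most $C_\delta t^{1/4}$ on its event $\mathcal E$.
* For $n<j\le N-m_0$ the codimension is $m=N-j+1$. By Lemma 1 and Eq. (S1), each term has expectation at most $C_z\log(eN/m)$ on its event $\mathcal E$. These bounds sum to at most $C_zN\delta\log(e/\delta)$.
* Each of the last $m_0$ terms is $O(\sqrt N)$ with high probability. To see this, take a unit vector $\omega$ orthogonal to the preceding columns, so that $d_j\ge|\omega^*k_j|$. If $|\omega_i|\ge e^{-\sqrt N}$ for some $i\ne j$, then $d_j\le e^{-2\sqrt N}$ confines $X_{ij}$ to an interval of length $o(1)$, which has probability $o(1)$. Otherwise $d_j\ge\eta|z|/2-\sqrt Ne^{-\sqrt N}\|Je_j\|$.

Use Markov's inequality, and let $N\to\infty$, $t\to0$, $\delta\to0$ and $m_0\to\infty$ in that order. This proves Eq. (S6).

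It remains to integrate over a disk containing the support of $f$. The variance of $\log|z-\lambda|$ over this disk is bounded uniformly in $\lambda$. By Cauchy–Binet, $e^{NL_t}$ is a sum of squared moduli of polynomials in $z$, of maximal degree $N$. The Riesz representation therefore bounds the variance over the disk of every $L_t$, and hence of $L_t-L_0$, by a deterministic constant.

Let $M$ be the mean of $L_t-L_0\ge0$ over the disk, and let $\theta$ be the fraction of the disk where $L_t-L_0>\epsilon$. Cauchy–Schwarz gives

$$M\le\epsilon+\theta M+C\sqrt\theta .$$

By Eq. (S6) and Fubini, $\theta\to0$ in probability as $N\to\infty$ and then $t\to0$. Since $\epsilon$ is arbitrary, so does $M$. We may thus replace $L_0$ by $L_t$ in Eq. (S2), and Eqs. (S5) and (S3) give $\int f\,d\mu_N\to\int f\,d\mu$ in probability. As $\mu$ has mass one, this proves Theorem 1(a). ∎

## III. EIGENVECTOR LOCALIZATION

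### A. The limiting weights

We use a simple rule for sums. Suppose that weights $w_j$, independent or not, satisfy $\mathbb P(w_j>x)\le x^{-\gamma+o(1)}$ uniformly, with $0<\gamma\le1$. Truncation at $N^{1/\gamma+\epsilon}$ and Markov's inequality give, in probability,

$$\sum_jw_j^q\le N^{\max(1,q/\gamma)+o(1)}\qquad(q>0).\tag{S8}$$

Equality holds if $N^{1-o(1)}$ of the weights exceed $1$ and one exceeds $N^{1/\gamma-o(1)}$. In that case

$$\mathrm{IPR}_q=N^{(1-q/\gamma)_++o(1)}.\tag{S9}$$

In particular, Eq. (S9) holds for independent samples with tail $x^{-\gamma+o(1)}$.

*Proof of the Corollary.* The moment formula is the law of large numbers, and $a\le1/(y_*S')$ has all moments. For the right weight,

$$\frac1b=\frac r{y_*S'}+y_*\chi^2S$$

is a sum of two independent nonnegative terms. Hence, for $x\ge1$,

$$cx^{-\beta}\,\mathbb P\Big(\chi^2S<\frac1{2y_*x}\Big)\le\mathbb P(b>x)\le Cx^{-\beta}\,\mathbb P\Big(\chi^2S<\frac1{y_*x}\Big).$$

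Under Eq. (6), the continuous function $\ell(x)=x\,\mathbb P(b>x)$ is therefore unbounded, so $\mathbb Eb=\infty$. If $\nu$ exists, then $b$ has tail exponent $\gamma=\beta+\nu\le1$, and Eq. (S9) applies.

In general $\sum_jb_j^q\ge cN$ with high probability, and $\sum_jb_j\le N^{1/\beta+o(1)}$ by Eq. (S8). Together with $\mathrm{IPR}_q\ge1$, this gives the bound for $q<1$.

For $q>1$, take $x\to\infty$ through points where $\ell(x)=\max_{[0,x]}\ell$, and put $N=\lceil\log x/\mathbb P(b>x)\rceil\ge cx^\beta$. With high probability $\max_jb_j>x$, and then

$$\frac{\sum_jb_j}{\max_jb_j}\le\sum_j\frac{\min(b_j,x)}x .$$

The right side has expectation at most $N(1+\ell(x)\log x)/x=O(\log^2N)$. Along this sequence $\mathrm{IPR}_q=N^{o(1)}$, so $D_q=0$ if it exists. ∎

### B. Upper bound for eigenvector components

We now assume the hypotheses of Theorem 2 and allow zeros in $D$. For $A\psi=\lambda\psi$ with $\lambda\ne0$, put $w=D\psi$, normalize so that $\|w\|_\alpha=1$, and set

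$$\xi_i=\Big|\sum_{j\ne i}X_{ij}w_j\Big|=N^{1/\alpha}|\lambda\psi_i| .$$

For a fixed real vector $s$, stability says that $\sum_jX_{ij}s_j$ has the law of $\|s\|_\alpha X$. The difficulty is that $w$ depends on row $i$. We handle this by counting zeros against a difference of subharmonic functions, a device from the theory of random polynomials [15].

**Lemma 2.** *For each $i$ and $x\ge1$, the expected number of nonzero eigenvalues with $\xi_i\ge x$ is at most $CNx^{-\alpha}$.*

*Proof.* The nonzero eigenvalues and their vectors $w$ are determined by the principal submatrix on the $n$ sites with $\chi_j\ne0$. If $\chi_i=0$, row $i$ is independent of that submatrix, and stability gives the claim. Otherwise, replace $A$ by that submatrix.

Almost surely its eigenvalues $\lambda_k$ are simple, nonzero, and distinct from those of the minor without site $i$. Indeed, each condition is the nonvanishing of a polynomial in $J$, and each holds for a cyclic permutation matrix.

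Let $P(z)$ be column $i$ of the adjugate of $A-z$. It does not depend on row $i$. With $Q=zP_i$ and $T=(N^{-1/\alpha}\chi_jP_j)_{j\ne i}$,

$$\det(A-z)=\sum_{j\ne i}X_{ij}T_j(z)-Q(z).$$

Here $Q$ is monic up to sign, of degree $n>\deg T_j$. Since $Q(\lambda_k)\ne0$, the polynomials $Q$ and $T$ have no common zero, and $P(\lambda_k)$ is an eigenvector. Thus $\xi_i\ge x$ implies $|Q|\ge x\|T\|_\alpha$ at $\lambda_k$.

The function $h_x=\log\max(|Q|,x\|T\|_\alpha)$ is continuous, subharmonic, and equal to $\log|Q|$ near infinity. It is therefore the logarithmic potential of a measure $\sigma_x$ of mass $n$.

The difference $\varphi=h_x-h_{x/e}$ lies in $[0,1]$. It vanishes where $|Q|\ge x\|T\|_\alpha$. It equals $1$ where $|Q|\le x\|T\|_\alpha/e$, in particular at the $n$ zeros $z_k$ of $Q$. So the number of eigenvalues in question is at most

$$\sum_k[\varphi(z_k)-\varphi(\lambda_k)]=-\int\log|1-Y(z)|\;d(\sigma_x-\sigma_{x/e}),\qquad Y=\sum_{j\ne i}X_{ij}\frac{T_j}Q .$$

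The signed measure is independent of row $i$ and has total variation at most $2N$. It equals $\nabla^2\varphi/2\pi$, so $\|T/Q\|_\alpha\le e/x$ on its support. There $\operatorname{Re}Y$ and $\operatorname{Im}Y$ are each distributed as $X$ times a factor at most $e/x$.

Averaging over row $i$ and using the symmetry $Y\to-Y$,

$$\tfrac12\mathbb E\log|1-(\operatorname{Re}Y)^2|\le\mathbb E\log|1-Y|\le\tfrac12\mathbb E\log(1+|Y|^2).$$

Since $p_X(s)\le C|s|^{-1-\alpha}$ for all $s$, rescaling the integrals shows that both outer terms are $O(x^{-\alpha})$. ∎

### C. Lower bound from the near-zero factors

We show that $w$ lies close to a short list of vectors that does not depend on the rows at near-zero sites. Reducing eigenvector questions to a net in the spectral parameter is standard [16].

Let $s=N^{-p}$ with $p$ large and fixed. Here $\lesssim$ hides a factor $N^C$, with $C$ independent of $p$. Let $Z=\{j:|\chi_j|\le s^5\}$, so that $|Z|=N^{1-o(1)}$, and let $B$ be its complement. Put $K_B(z)=J_{BB}-zD_B^{-1}$. Take an $s^5$-net of the disk $|z|\le N$, with $\lesssim s^{-10}$ points.

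*At most three small singular values.* Fix a net point $z$ and delete three columns of $K_B(z)$. For any remaining column $j$, choose three orthonormal vectors orthogonal to $e_j$ and to the other remaining columns. By Cauchy–Binet, their matrix has a $3\times3$ block with determinant of modulus at least $N^{-3/2}$. This block has norm at most one, so its least singular value is also at least $N^{-3/2}$.

If column $j$ is within $s^4$ of the span of the others, then three of its entries $X_{ij}$ are confined, given the rest, to a set of diameter $\lesssim s^4$. The stable density is bounded, so this has probability $\lesssim s^{12}$. The union over all columns and net points has probability $\lesssim s^2$, which tends to zero for large $p$.

By the min–max principle, with high probability every $K_B(z)$ on the net has at most three singular values below $s^4/\sqrt N$. Let $H_z$ be the span of its three lowest right singular vectors. Let $\mathcal L$ be the union of $s$-nets of the unit balls of the $H_z$. This list has polynomial size and depends only on $J_{BB}$.

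*Approximating the eigenvectors.* With high probability all $|X_{ij}|\le N^{3/\alpha}$. Then any eigenpair with $1/N\le|\lambda|\le N$ has $\|\psi\|=\|Jw\|/|\lambda|\lesssim1$, and hence $\|w_Z\|\lesssim s^5$. At the net point $z$ nearest to $\lambda$,

$$\|K_B(z)w_B\|=\|(\lambda-z)\psi_B-J_{BZ}w_Z\|\lesssim s^5 .$$

Since $\|w\|\le\|w\|_\alpha=1$, it follows that $\|w-w'\|\lesssim s$ for some $w'\in\mathcal L$. For large $p$ this gives $\|w'\|_\alpha\ge1/2$, and $|\sum_{j\neq i}X_{ij}(w_j-w_j')|\le1$ for every $i$.

Now condition on $J_{BB}$ and fix $w'\in\mathcal L$ with $\|w'\|_\alpha\ge1/2$. The variables $|\sum_{j\in B}X_{ij}w'_j|$, $i\in Z$, are independent. By stability, each exceeds $x\ge1$ with probability at least $cx^{-\alpha}$. For fixed small $\epsilon>0$, at least $c|Z|$ of them exceed $2$ and one exceeds $N^{1/\alpha-\epsilon}$, except with probability at most $\exp(-N^{c'})$, where $c'=c'(\epsilon)>0$. A union bound covers the whole list.

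*Conclusion.* With high probability, every eigenvector with $1/N\le|\lambda|\le N$ thus has $N^{1-o(1)}$ weights $\xi_i^2$ above $1$, and one above $N^{1/\beta-o(1)}$. By Theorem 1, with high probability there are at least $cN$ such eigenvalues. On that event, Lemma 2 bounds the tail of $\xi_i^2$ by $Cx^{-\beta}$ for a uniformly chosen one. Equation (S9) with $\gamma=\beta$ proves Theorem 2. ∎

## IV. ADDITIONAL DETAILS FOR $\alpha\le1$

Only Eq. (S5) needs a further argument. If all $|\chi_j|\ge\eta$, then $|R_{j'j}|\le1/\eta t$ and its proof applies unchanged. In general, replace each $\chi_j$ of modulus below $\eta$ by $\eta$, one site at a time.

The function $\hat L_t=L_t+\langle\log|\chi_j|^2\rangle_j$ has the same Laplacian as $L_t$. By the Schur determinant formula, $N\hat L_t$ depends on $\chi_j$ only through the term $\log\Delta_j$.

Put $\Lambda=\|u\|^2+\|v\|^2$, so that $U,V,|W|\le\Lambda/t$ whatever the other factors are. For $|\chi_j|\le\eta$, Eq. (S4) shows that $\Delta_j/r\to1$ as $\eta\to0$, uniformly for bounded $\Lambda$. Cauchy–Schwarz gives $r\le\Delta_j(1+|W|^2/t^2)$, so for $\eta\le1$

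$$|\log(\Delta_j/r)|\le C_t\log(2+\Lambda+1/|z|).$$

By Eq. (S1) and dominated convergence, the expected total change of $\hat L_t$, measured in $L^1$ of any disk, tends to zero with $\eta$, uniformly in $N$.

Finally, the function $\Phi_t$ for $\max(\chi,\eta)$ converges pointwise to that for $\chi$. By strict monotonicity its root converges too, and hence so does $F_t$. This proves Eq. (S5) for all $0<\alpha<2$. ∎

## References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] A. Wardak and P. Gong, *Extended Anderson criticality in heavy-tailed neural networks*, arXiv:2202.05527.

[3] C. Bordenave, P. Caputo and D. Chafaï, *Spectrum of non-Hermitian heavy tailed random matrices*, Commun. Math. Phys. **307**, 513 (2011).

[4] C. Bordenave and D. Chafaï, *Around the circular law*, Probab. Surv. **9**, 1 (2012), Sec. 6.

[5] A. Campbell and S. O'Rourke, *Spectrum of heavy-tailed elliptic random matrices*, arXiv:2010.01261.

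[6] J. Heiny and M. Louvaris, *Spectrum of non-Hermitian self-normalized random matrices with heavy tails*, arXiv:2611.17064.

[7] Y. Han and Z. Song, *A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices*, arXiv:2611.25547.

[8] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985).

[9] P. Cizeau and J.-P. Bouchaud, Phys. Rev. E **50**, 1810 (1994); G. Ben Arous and A. Guionnet, Commun. Math. Phys. **278**, 715 (2008).

[10] C. Bordenave and A. Guionnet, Probab. Theory Relat. Fields **157**, 885 (2013).

[11] T. Tao and V. Vu, with an appendix by M. Krishnapur, Ann. Probab. **38**, 2023 (2010).

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II (Wiley, 1971), Ch. XIII.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Ch. 3.

[14] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge, 1995).

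[15] B. Shiffman and S. Zelditch, Commun. Math. Phys. **200**, 661 (1999); T.-C. Dinh and N. Sibony, Comment. Math. Helv. **81**, 221 (2006).

[16] M. Rudelson and R. Vershynin, Geom. Funct. Anal. **26**, 1716 (2016).
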